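\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\f}{{\ast}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Deterministic Broadcasting on $1$-Activating Channels\\ with Collision Detection:\\
the Critical Injection Rate Is between $10/19$ and $8/15$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much traffic deterministic algorithms can handle with latency independent of the number of stations.
The setting is a multiple-access channel with collision detection and a leaky-bucket adversary that activates at most one station per round.
For ad-hoc channels, the critical injection rate was known to lie between $\frac12$ and~$\frac34$.
We show that it lies between $\frac{10}{19}=0.526\ldots$ and $\frac{8}{15}=0.533\ldots$\,.
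For every rate above~$\frac{8}{15}$ there is a burstiness for which each deterministic algorithm is unstable on an ad-hoc channel, and has queues and latency $\Omega(n)$ on a channel with $n$ named stations.
One full-sensing algorithm with control bits has latency independent of the number of stations for all rates below~$\frac{10}{19}$ and every burstiness.
The constant~$\frac{8}{15}$ is exact when activations and the remaining packets are constrained separately: it is the supremum of the activation rates that can be handled together with some positive rate of additional packets.

\medskip
\noindent
\textbf{Key words:}
multiple-access channel,
ad-hoc channel,
deterministic broadcast,
leaky-bucket adversary,
critical injection rate,
packet latency.
\end{abstract}

\section{Introduction}

We investigate the injection rates at which deterministic broadcasting on a multiple-access channel scales to arbitrarily many stations.
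The goal is to locate the rate at which latency stops being a function of the traffic alone and has to grow with the size of the system.

Adversarial queuing originated in the work of Borodin et al.~\cite{BKRSW} on routing.
Bender et al.~\cite{BFHKL} applied it to randomized backoff on shared channels, and Chlebus et al.~\cite{CKR12} applied it to deterministic algorithms.
With $n$ named stations, passing a token gives bounded latency for every injection rate less than~$1$, but the bounds grow with~$n$; see Anantharamu et al.~\cite{ACKR}.
Banicescu et al.~\cite{BCGY} surveyed the area.

Anantharamu and Chlebus~\cite{AC} introduced ad-hoc channels, which have an unbounded supply of anonymous stations.
If at most one station is activated in a round, then the round of activation can serve as a name.
Their algorithm \textsc{Queue-Backoff} has bounded latency at rate~$\frac12$, and they proved that no deterministic algorithm has bounded latency at rate~$\frac34$, even for small burstiness.
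They left the rates in between as an open question.
Aldawsari et al.~\cite{ACK} brought the question to channels with $n$ named stations.
They say that an algorithm has \emph{strongly universal latency} if its latency is bounded at all rates below~$1$ and is independent of~$n$ at all rates below some $c>0$.
They showed that \textsc{Queue-Backoff} has this property with $c=\frac12$.
We know of no published improvement of these constants, and of no published upper bound less than~$1$ on~$c$.

The closest stochastic result is by Molle~\cite{Molle}, who studied arrival points that hold packets independently with probability~$p$.
He used a ``helpful genie'' to find optimal protocols for large~$p$; in particular, examining the points one at a time is optimal for $p\ge 1/\sqrt2$.
The worst-case question of when items are best examined one at a time was raised for group testing by Hu et al.~\cite{HHW}.
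Tests have binary outcomes in that problem, and the items found need not be isolated.

\paragraph{An overview of the results and the document.}

All our results concern deterministic algorithms, channels with collision detection, and adversaries that activate at most one station per round.
Section~\ref{sec:prelim} specifies the model.

Sections~\ref{sec:commit} and~\ref{sec:lower} prove Theorem~\ref{thm:lower}.
For each rate $\rho>\frac{8}{15}$, and a burstiness that depends on~$\rho$ only, every algorithm is unstable on an ad-hoc channel and has queues and latency $\Omega(n)$ with $n$ named stations.
The algorithm may know the adversary's type and use arbitrary control messages.
As in Molle's argument, our adversary reveals more than the channel does in order to keep the state of knowledge simple.
It also has to obey the leaky-bucket constraint in every time interval.
We achieve this by putting prices on time intervals, in the manner of Blackwell's approachability~\cite{Blackwell}, and by the rounding method of Beck and Fiala~\cite{BF}.

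Sections~\ref{sec:algorithms} and~\ref{sec:upper} give two full-sensing algorithms with control bits.
Theorem~\ref{thm:split} shows that activations at any rate below~$\frac{8}{15}$ can be handled if the rate of the remaining packets is small enough.
Theorem~\ref{thm:lower} applies to such traffic too, so $\frac{8}{15}$ is the exact threshold for it.
Theorem~\ref{thm:upper} handles all leaky-bucket adversaries of rates below~$\frac{10}{19}$, and gives strongly universal latency with $c=\frac{10}{19}$.
Hence both the critical rate of ad-hoc channels and the best possible~$c$ equal $0.53$ when rounded to two decimal places.
We do not determine their exact values.
Section~\ref{sec:conclusion} comments on the gap that remains.

\section{Technical Preliminaries}
\label{sec:prelim}

An execution proceeds in synchronous rounds.
In each round, every station transmits a message or pauses.
All stations then receive the same feedback: \emph{silence} if nobody transmits, the message if exactly one station transmits, and \emph{collision} otherwise.
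In the second case the message is \emph{heard}, and in the other two cases the round is \emph{void}.
A message consists of control bits and at most one packet.
A packet that is heard leaves its queue, and after that the adversary makes its injections for the round.
Injecting into a station whose queue is empty at that moment is an \emph{activation}.

\paragraph{Channels and algorithms.}

A \emph{perpetual} channel has $n$ stations with distinct names in $[0,n-1]$.
An \emph{ad-hoc} channel has infinitely many anonymous stations.
Algorithms are deterministic and full sensing, so every station follows the feedback from the first round on.
A station without packets may transmit control bits.

The \emph{latency} is the largest number of rounds a packet waits to be heard.
The \emph{queues} are the largest number of packets waiting at one time, which is at most the latency.
An algorithm is \emph{unstable} against an adversary if the queues are unbounded in some execution.

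\paragraph{Adversaries.}

Every adversary in this paper is \emph{$1$-activating}: it makes at most one activation in a round.
An adversary of \emph{type $(\rho,\beta)$}, where $0<\rho\le1\le\beta$, injects at most $\rho|\tau|+\beta$ packets in each interval~$\tau$ of $|\tau|$ rounds.
It may activate a station with several packets, and it may inject into stations that already have some.

Set aside one packet for each activation, and call all the other packets \emph{surplus}.
An adversary of \emph{split type $(\alpha,\eta,\beta)$} makes at most $\alpha|\tau|+\beta$ activations and injects at most $\eta|\tau|+\beta$ surplus packets in each interval~$\tau$.
Broadcasting is trivial if there are no surplus packets, because each station can transmit right after its activation.

When we regard a round as a possible time of activation, we call it a \emph{slot}.
A slot is \emph{occupied} by the station activated in it, and is \emph{empty} if there is no such station.

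\section{Adversarial Commitments}
\label{sec:commit}

An algorithm that examines the slots one by one spends one void round on each empty slot.
It just keeps pace with time and has no rounds left for surplus packets.
Our adversary will force every algorithm to spend nearly one void round per empty slot, while occupying only about $\frac{8}{15}$ of the slots.
It postpones deciding which slots are occupied.
This section shows how it responds in a single round.

\paragraph{Commitments and their costs.}

Fix a finite set of slots.
A \emph{pattern} specifies which of them are occupied.
A \emph{commitment} is a partition of the slots into \emph{parts}, each labeled with one of the following kinds.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccc|ccc|ccc}
\text{kind} & 0 & 1 & \f & A_2 & A_3 & A_4 & B_3 & B_3' & B_4\\ \hline
\text{number of slots} & 1&1&1&2&3&4&3&3&4\\
\text{occupied slots} & 0&1&\text{any}&\ge1&\ge1&\ge1&\ge2&\ge2&\ge2\\
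\text{excess $e$ of each slot} & -8&7&0&\frac{13}{4}&1&0&4&2&2\\
\text{debt $d$ of the part} & 1&0&0&0&\frac{7}{40}&\frac12&0&\frac23&\frac15
\end{array}
\]
A commitment \emph{allows} a pattern if every part has the required number of occupied slots.
Slots of kinds $0$ and~$1$ are \emph{decided}, and all other slots and parts are \emph{undecided}.
Slots of kind~$\f$ are \emph{free}, and parts of the last six kinds are \emph{groups}.
Informally, a slot of excess~$e$ reserves $(8+e)/15$ of an activation, and the total debt has to be covered by void rounds.

Suppose each slot~$i$ has a \emph{price} $x_i\ge0$.
The \emph{cost} of a commitment is its total debt plus $\sum_i e_ix_i$, where $e_i$ is the excess of slot~$i$.
To \emph{refine} some parts is to replace them with a commitment on the same slots that allows no new pattern.
The refinement is \emph{proper} if it allows fewer patterns.
The cost of a refinement is the resulting change in the cost of the commitment.
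A commitment is \emph{reduced} if no proper refinement of a single part has negative cost.

\paragraph{Responding within a group.}

Let $P$ be a nonempty subset of a group~$G$.
Let $c_0(P)$, $c_1(P)$ and $c_2(P)$ be the least costs of proper refinements of~$G$ that force $P$ to have, respectively, no occupied slot, at least one, and at least two.
The value is $\infty$ if there is no such refinement.

\begin{lemma}
\label{lem:group}
In a reduced commitment, $c_2(P)\le1$ or $c_0(P)+2c_1(P)\le1$.
\end{lemma}

\begin{table}[t]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.25}
\setlength{\arraycolsep}{3.5pt}
$\begin{array}{cc|l|cc|ccc|cc}
G&|P|&\text{weighted refinements}&\gamma&z&e_P&e_{G\setminus P}&eW&\Delta&dW+\gamma+z\\ \hline
A_2&1&(0|1)+3(1|\f)&0&1&13&7&13&1&1\\
A_2&2&(11)+(10)&1&0&6.5&&6.5&1&1\\ \hline
A_3&1&16(0|A_2)+21(1|\f\f)+3(1|\f0)&0&12&40&40&40&19&19\\
A_3&2&32(00|1)+64(A_2|\f)+11(11|\f)+13(11|0)&24&32&120&120&120&77&77\\
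A_3&3&4(B_3')+(100)&4&0&5&&5&14/3&39/8\\ \hline
A_4&1&7(0|A_3)+7(1|\f\f\f)+(1|000)&0&4&0&-1&0&11.225&11.5\\
A_4&2&28(00|A_2)+33(A_2|\f\f)+23(A_2|\f0)+6(11|\f\f)&6&28&0&-1&0&79&79\\
A_4&3&2(000|1)+4(A_3|\f)+(B_3|\f)+2(B_3|0)&3&2&0&-2&0&8.7&9.5\\
A_4&4&2(B_4)+(1000)&2&0&-0.25&&0&3.4&3.5\\ \hline
B_3&1&(0|11)+4(1|A_2)&0&1&20&20&20&1&1\\
B_3&2&(11|\f)+(10|1)&1&0&6.5&7&8&1&1\\ \hline
B_3'&1&(0|11)+2(1|10)&0&1&6&6&6&3&3\\
B_3'&2&(11|0)+2(10|1)&1&0&6&6&6&3&3\\ \hline
B_4&1&(0|B_3)+2(1|A_3)&0&1&6&6&6&1.35&1.6\\
B_4&2&7(11|\f\f)+(11|\f0)+4(00|11)&8&0&24&24&24&9&10.4
\end{array}$
\caption{\label{tab:cert}
The cases of Lemma~\ref{lem:group}.
A term $w(K|K')$ stands for a refinement of weight~$w$ that partitions $P$ into parts of kinds~$K$ and $G\setminus P$ into parts of kinds~$K'$.}
\end{table}

\begin{proof}
Let $G$ have excess~$e$ and debt~$d$.
Each row of Table~\ref{tab:cert} lists proper refinements of~$G$ with weights, whose sum we denote by~$W$.
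Spread the weight of each term evenly over all permutations of~$P$ and of~$G\setminus P$.
The weighted sum of the new excesses of a slot is then the same number~$e_P$ for all slots in~$P$, and the same number $e_{G\setminus P}$ for the other slots.
Let $\Delta$ be the weighted sum of the new debts.
For example, in the third row $W=40$ and
\[
e_P=16\cdot(-8)+24\cdot7=40,\qquad
e_{G\setminus P}=16\cdot\tfrac{13}{4}+3\cdot\tfrac{0-8}{2}=40,\qquad
\Delta=16+3=19 .
\]
Every row satisfies $e_P\le eW$, $e_{G\setminus P}\le eW$ and $\Delta\le dW+\gamma+z$.
Prices are nonnegative, so the weighted sum of the costs of the listed refinements is at most $\gamma+z$.

Every row also contains three disjoint portions of weight: $\gamma$ on refinements forcing two occupied slots in~$P$, $z$ on refinements forcing none, and $2z$ on refinements forcing at least one.
Whatever weight remains is on refinements of nonnegative cost, as the commitment is reduced.
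Omitting terms with coefficient zero, we obtain
\[
\gamma\,c_2(P)+z\,\bigl(c_0(P)+2c_1(P)\bigr)\le\gamma+z .
\]
Since $\gamma+z>0$, the claim follows for the cases in the table.

The remaining cases have $G$ of kind $B_3$, $B_3'$ or~$B_4$, and $|P|\ge3$.
For these kinds the rows with $|P|=2$ have $z=0$.
So $c_2\le1$ for any two slots of~$P$, and hence $c_2(P)\le1$.
\end{proof}

If $|P|=1$ then $c_2(P)=\infty$, so $c_0(P)\le1$ and $c_1(P)\le\frac12$.
Making a free slot~$i$ empty costs $1-8x_i$, so $x_i\le\frac18$ in a reduced commitment.
We record the consequences:
\begin{equation}
\label{eq:single}
\parbox{0.86\textwidth}{In a reduced commitment, any undecided slot can be made empty at cost at most~$1$.
It can be made occupied at cost at most~$\frac12$ if it is in a group, and at most~$\frac78$ if it is free.}
\end{equation}

\paragraph{Responding on free slots.}

For a set~$R$ of free slots, define $c_0(R)$, $c_1(R)$ and $c_2(R)$ in the same way, using joint refinements of the slots in~$R$.

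\begin{lemma}
\label{lem:free}
Let $R$ consist of $k$ free slots of a reduced commitment, where $1\le k\le7$.
If $c_2(R)>1$, then $c_0(R)\le1$ and $c_0(R)+2c_1(R)\le2$.
\end{lemma}

\begin{proof}
Let $X$ be the sum of the prices in~$R$, so that $c_0=k-8X$.

For $k=1$, we have $c_0\le1$ and $c_0+2c_1=1+6X\le2$.

For $k=2$, we have $c_2\le7X$, so $X>\frac17$ and $c_0<1$.
Kind~$A_2$ gives $c_0+2c_1\le2-\frac32X\le2$.

For $k=3$, kind~$B_3$ gives $c_2\le4X$, so $X>\frac14$ and $c_0<1$.
Kind~$A_3$ gives $c_0+2c_1\le3+\frac{7}{20}-6X<2$.

For $k\ge4$, kind~$A_4$ gives $c_1\le\frac12$, so it suffices to show $c_0\le1$.
If this fails then $X<\frac{k-1}{8}$, and the following refinements contradict $c_2>1$:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{lll}
k=4:& \text{one $B_4$}, & \text{cost below }\frac15+\frac34<1;\\
k=5:& \text{$B_4$ on the four cheapest slots}, & \text{cost below }\frac15+\frac45=1;\\
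k=6:& \text{two groups $A_3$}, & \text{cost below }\frac{7}{20}+\frac58<1;\\
k=7:& \text{$A_3$ on the three cheapest slots, $A_4$ on the rest}, & \text{cost below }\frac{7}{40}+\frac{9}{28}+\frac12<1 .
\end{array}
\]
This covers all values of~$k$.
\end{proof}

In the next statement, $\kappa$ represents the stations certain to transmit in a round, and $Q$ represents the stations that transmit exactly when their slots are occupied.

\begin{proposition}
\label{pro:respond}
Let $Q$ be a set of undecided slots of a reduced commitment, and let $\kappa\ge0$ be an integer.
Unless $\kappa=1$ and $Q=\emptyset$, there is a refinement of cost at most~$1$, involving at most $11$ slots, with the following property.
The sum of $\kappa$ and the number of occupied slots in~$Q$ is either $0$ for all allowed patterns, or at least~$2$ for all allowed patterns.
\end{proposition}

\begin{proof}
If $\kappa\ge2$ or $Q=\emptyset$, nothing needs to change.
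If $\kappa=1$, make one slot of~$Q$ occupied, using~\eqref{eq:single}.

Let $\kappa=0$.
If $Q$ meets two groups, make one slot of~$Q$ occupied in each of them, using~\eqref{eq:single}.
If $Q$ contains eight free slots, turn them into two groups~$A_4$.

Otherwise $Q=P\cup R$, where $P$ lies in one group and $R$ consists of at most seven free slots.
We are done if $c_2(P)\le1$ or $c_2(R)\le1$, so suppose neither holds.
If one of the sets is empty, then the other has $c_0\le1$, by Lemmas~\ref{lem:group} and~\ref{lem:free}.
If neither is empty, these lemmas give
\[
\bigl(c_0(P)+c_0(R)\bigr)+2\bigl(c_1(P)+c_1(R)\bigr)\le3 .
\]
So at cost at most~$1$ we can either make all of~$Q$ empty, or force an occupied slot in each of $P$ and~$R$.
\end{proof}

\paragraph{Deciding many parts at once.}

Suppose the slots are also partitioned into \emph{blocks}, independently of the commitment.
The excess of a block is the sum of the excesses of its slots.
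The next lemma adapts the argument of Beck and Fiala~\cite{BF}.

\begin{lemma}
\label{lem:round}
For any prices, any family of undecided parts can be refined into decided slots so that $\sum_i e_ix_i$ does not increase and the excess of each block changes by at most~$60$ in absolute value.
\end{lemma}

\begin{proof}
Consider a part with $k$ slots and excess~$e$, and put $p=(8+e)/15$.
For every undecided kind, $kp$ is at least the required number of occupied slots.
Draw a size from $\{\lfloor kp\rfloor,\lceil kp\rceil\}$ with mean~$kp$, and then a uniformly random subset of that size.
This is a distribution on the allowed patterns of the part under which each slot has expected excess $7p-8(1-p)=e$.

We modify these distributions.
A part of the family is \emph{floating} if its distribution has at least two patterns in its support.
A block is \emph{crowded} if more than four of its slots are in floating parts.
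Parts have at most four slots, so as long as floating parts exist, they outnumber the crowded blocks.
Each floating part contributes at least one degree of freedom within its support.
Hence there is a nonzero direction of change that preserves the expected excess of every crowded block.
Orient it so that the expectation of $\sum_i e_ix_i$ does not increase, and follow it until some probability becomes zero.
Repeat until no part is floating.

The expected excess of a block is constant while the block is crowded.
Afterwards at most four of its slots change their expected excess, each by at most~$15$.
\end{proof}

\section{Lower Bounds on Queues and Latency}
\label{sec:lower}

We now combine the responses for single rounds into an execution of bounded burstiness.

\begin{theorem}
\label{thm:lower}
Let $\frac{8}{15}<\alpha\le1$ and $0<\eta\le1$.
There are $\beta$, $n_0$ and $c>0$, depending only on $\alpha$ and~$\eta$, such that the following holds for every deterministic algorithm, on channels with collision detection, against the $1$-activating adversary of split type $(\alpha,\eta,\beta)$.
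\begin{enumerate}
\item[(a)] On an ad-hoc channel, the algorithm is unstable.
\item[(b)] On a perpetual channel with $n\ge n_0$ stations, some execution has queues and latency at least~$cn$.
\end{enumerate}
For every $\rho>\frac{8}{15}$, the same holds against the $1$-activating adversary of type $(\rho,\beta)$, with $\beta$, $n_0$ and~$c$ depending only on~$\rho$.
\end{theorem}

\begin{proof}
The last claim follows from the others: take $\eta=\frac12(\rho-\frac{8}{15})$ and $\alpha=\frac{8}{15}+\eta$, and double~$\beta$.

Let $s\ge2880$ be an integer, sufficiently large in terms of $\alpha$ and~$\eta$.
Put $b=s^3$ and $\sigma=\lfloor\eta b\rfloor$.
Let $N$ be a multiple of~$b$, and divide the slots $1,\dots,N$ into blocks of $b$ consecutive slots.
Assign distinct stations $\pi(1),\dots,\pi(N)$ to the slots; for perpetual channels we choose $\pi$ later.
A pattern determines injections as follows.
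If slot~$i$ is occupied, then $\pi(i)$ is activated in round~$i$.
It receives $1+\sigma$ packets if $i$ is the first slot of a block, and one packet otherwise.
There are no other injections.

We will find a pattern, legal for the adversary, that leaves at least $\eta N/2$ packets queued after round~$N$.
In the initial commitment, the first slot of each block has kind~$1$ and the other slots are free.

\medskip\noindent\emph{Prices and the potential.}
Each block is \emph{open} at first and may later be \emph{closed}, at which point all its slots get decided.
Let $E_j$ be the excess of block~$j$, and let $E_j^+=\max(E_j,0)$.
The price of a slot is $2E_j^+/s$ in an open block~$j$, and $0$ in a closed block.
Define
\[
\Phi=\text{total debt}+\frac1s\sum_{j\text{ open}}(E_j^+)^2 .
\]
We will use the inequality $((E+y)^+)^2\le(E^+)^2+2E^+y+y^2$.
Call a refinement involving at most $11$ slots a \emph{small step}.
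It changes the excesses by at most $165$ in total.
So it increases $\Phi$ by at most $165^2/s$ plus its cost at the prices in force before the step.

To \emph{settle} the commitment, repeat the first applicable operation below until neither applies.
\begin{enumerate}
\item
If the set~$J$ of open blocks with $E_j\ge3s^2$ is nonempty, close all the blocks in~$J$.
Then apply Lemma~\ref{lem:round} to the undecided parts that meet them.
\item
If some part has a proper refinement of negative cost, make it.
\end{enumerate}
This terminates, because each operation closes a block or decreases the number of allowed patterns.
A settled commitment is reduced.

The first operation does not increase~$\Phi$.
Closing the blocks lowers $\Phi$ by at least $9b|J|$.
The rounding involves at most $4b|J|$ slots, so it adds at most $4b|J|$ to the debt.
It does not increase $\sum_i e_ix_i$, so it adds at most $4b|J|\cdot60^2/s\le5b|J|$ to the second term of~$\Phi$.

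\medskip\noindent\emph{Constructing the rounds.}
Before round~$t$, we maintain that all allowed patterns produce the same feedback in the earlier rounds, and that no packet of an undecided slot has been heard.
The action of a station in round~$t$ is then determined, unless the station is $\pi(i)$ for an undecided slot $i<t$.
In that case the action depends only on whether $i$ is occupied.

First settle the commitment.
Next we deal with the stations that transmit without ever having had a packet.
On an ad-hoc channel, all such stations act alike and there are infinitely many of them.
So either none of them transmits, or round~$t$ is a collision for every pattern.

On a perpetual channel, scan the stations in the order of their names.
Skip a station if it is $\pi(i)$ for a slot $i<t$ that currently has kind~$1$.
Any other station is \emph{found} if it would transmit in round~$t$ had it never received a packet.
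If a found station is $\pi(i)$ for an undecided slot $i<t$, make $i$ empty at cost at most~$1$ by~\eqref{eq:single}, and settle again.
Let $I$ collect the slots made empty by this rule over all rounds; on an ad-hoc channel $I=\emptyset$.
If two stations are found, stop the scan, as round~$t$ is a collision for every allowed pattern.

Suppose no collision has been forced in this way.
Then, for each undecided slot $i<t$, station $\pi(i)$ pauses if $i$ is empty.
Let $Q$ be the set of undecided slots $i<t$ such that $\pi(i)$ transmits if $i$ is occupied.
Let $\kappa$ be the number of other stations that transmit.
If $\kappa=1$ and $Q=\emptyset$, a determined message is heard and the commitment stays as it is.
Otherwise apply Proposition~\ref{pro:respond}, which makes the round void and determines its feedback.
The invariant is preserved in all cases.

After round~$N$, settle once more.
At this moment, let $Z$ be the number of slots of kind~$0$, let $U$ be the number of undecided slots, and let $V$ be the number of void rounds.
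Finally, apply Lemma~\ref{lem:round} to all undecided parts, which yields a single pattern.

\medskip\noindent\emph{The pattern is legal.}
A small step is made only when all open blocks have excess below~$3s^2$.
A rounding raises an excess by at most~$60$, and the blocks that stay open have excess below~$3s^2$ before it.
So open blocks always have excess below $3s^2+165$, and every block ends with $E_j<3s^2+225$.
A block therefore has
\[
\frac{8b+E_j}{15}\le\frac{8}{15}\,b+\frac{s^2}{5}+15\le\alpha b
\]
activations, for large~$s$.
It has $\sigma\le\eta b$ surplus packets.
An interval~$\tau$ meets at most $|\tau|/b+2$ blocks, so the injections conform to split type $(\alpha,\eta,2b)$.

\medskip\noindent\emph{Choosing the stations.}
Consider a perpetual channel with $n\ge13^sN$.
We claim that some assignment~$\pi$ leads to $|I|<N/s$.
Give the slots disjoint sets of $13^s$ candidate stations, and choose each $\pi(i)$ uniformly and independently among its candidates.

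Fix a set~$S$ of slots, and consider the $N$ rounds of the execution in which exactly these slots are occupied.
For each round, take the two smallest names of stations that transmit in it without having received a packet earlier, or all such names if there are fewer.
Let $D_S$ be the set of names taken.
It depends only on the restriction of $\pi$ to~$S$, and $|D_S|\le2N$.
Let $d_i$ be the number of candidates of slot~$i$ in~$D_S$.
For a fixed set~$I'$ disjoint from~$S$, and conditionally on that restriction, the probability that $\pi(I')\subseteq D_S$ is
\[
\prod_{i\in I'}\frac{d_i}{13^s}\le\frac{2^{\sum_i d_i}}{13^{s|I'|}}\le\frac{4^N}{13^{s|I'|}} .
\]
There are at most $3^N$ pairs $(S,I')$, and $(12/13)^N<1$.
So there is a $\pi$ for which no pair with $|I'|\ge N/s$ satisfies $\pi(I')\subseteq D_S$.

Run the construction with this~$\pi$, and let $S$ be the final set of occupied slots.
The stations found by the scan in a round are exactly those that this round contributes to~$D_S$.
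Thus $\pi(I)\subseteq D_S$ and $I\cap S=\emptyset$, which proves the claim.

\medskip\noindent\emph{Counting the queued packets.}
A part allows at most $15$ patterns of its slots.
So a proper refinement of one part multiplies the number of allowed patterns by at most~$\frac{14}{15}$.
This number starts below~$2^N$, never grows, and stays positive.
As $(14/15)^{11}<\frac12$, there are at most $11N$ such refinements.
Together with the applications of Proposition~\ref{pro:respond}, there are at most $12N$ small steps.

A small step of positive cost belongs to a void round or to an element of~$I$, and it costs at most~$1$.
Initially $\Phi\le49N/s$.
Hence, just before the final rounding,
\[
Z\le\Phi\le V+|I|+(12\cdot165^2+49)\,\frac Ns\le V+\frac{CN}{s}
\]
for an absolute constant~$C$.

Let $H\ge0$ be the number of unheard packets in the slots of kind~$1$ at that moment.
These slots received $N-Z-U+\sigma N/b$ packets, and at most $N-V$ packets were heard.
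Therefore
\[
H+U\ge\frac{\sigma N}{b}+V-Z\ge\Bigl(\frac{\sigma}{b}-\frac Cs\Bigr)N .
\]
Undecided slots have nonnegative excess, so the final rounding occupies at least $\frac{8}{15}U-4N/b$ of them.
None of their packets has been heard.
The number of packets queued after round~$N$ is thus at least
\[
\frac{8}{15}(H+U)-\frac{4N}{b}\ge\Bigl(\frac{8}{15}\Bigl(\eta-\frac1b-\frac Cs\Bigr)-\frac4b\Bigr)N\ge\frac{\eta N}{2},
\]
for large~$s$.

For (b), take the largest multiple~$N$ of~$b$ with $13^sN\le n$.
Then $\Omega(n)$ packets are queued, and one of them waits $\Omega(n)$ rounds.
For (a), repeat the construction on consecutive time intervals of lengths $b,2b,3b,\dots$, always activating new stations.
The actions of stations activated in earlier intervals are determined by the feedback, so these stations only contribute to~$\kappa$.
All the blocks obey the bounds above, and the queues are unbounded.
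\end{proof}

\section{Broadcast Algorithms}
\label{sec:algorithms}

We give two algorithms, each of which runs on both ad-hoc and perpetual channels.
They address stations by their slots, as in Anantharamu and Chlebus~\cite{AC}.
They also use the old-go-first discipline of Anantharamu et al.~\cite{ACKR}.

\paragraph{Phases and queries.}

The first \emph{phase} is one idle round.
Each later phase transmits exactly the packets injected during the preceding phase, which are called \emph{old}.
The slots it examines are the rounds of the preceding phase, and we denote their number by~$T$.

A station with old packets may have been activated during the preceding phase, and then it occupies exactly one slot.
Otherwise it already held one of these packets when it was last heard in the preceding phase.
It announced this then by a control bit, and we call it \emph{carried}.

The stations maintain a common \emph{list} of stations known to hold old packets, in which each member knows its position.
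A phase starts with the carried stations on the list.
Each message tells whether its sender has more old packets, and the sender joins, stays on or leaves the list accordingly.
While the list is nonempty, its first station transmits an old packet, and queries wait.

To \emph{query} a set of slots is to have each station occupying one of them transmit an old packet.
Silence or a message disposes of all the queried slots.
To \emph{resolve a pair} of slots is to query the pair and, after a collision, to query its two slots separately; this is the pairing used by Molle~\cite{Molle}.
It takes at most one void round, and none if exactly one of the slots is occupied.

\paragraph{Triples.}

A \emph{window} is an interval of $3M$ slots.
Its first $2M$ slots are the \emph{front} and the others are the \emph{back}.
A \emph{triple} consists of two front slots $u,v$ and one back slot~$w$.
Both algorithms query a family of disjoint triples, and then choose one of the following rules for all the triples that produced collisions.
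\begin{description}
\item[Rule I.] Query $u$, $v$ and $w$ separately.
\item[Rule II.] Query $w$. If it is empty, query $u$ and $v$ separately. Otherwise resolve the pair $\{u,v\}$.
\item[Rule III.] Query $u$ and $v$ separately. If both are occupied, put $w$ in a \emph{pool} to be handled later. Otherwise query~$w$, which must be occupied.
\end{description}
Rule~II has one void round if both $u$ and $v$ are occupied, and none otherwise.
Suppose $q$ triples produced collisions, and the triples contain at most $L$ occupied front slots altogether.
Each of the $q$ triples has an occupied front slot, so
\begin{equation}
\label{eq:both}
\text{at most $L-q$ triples have both front slots occupied.}
\end{equation}

\paragraph{An algorithm for few surplus packets.}

Algorithm \textsc{Triples}$(\alpha)$ uses one window in a phase, with $M=\lfloor T/3\rfloor$.
It partitions the window into $M$ triples and queries them.
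If $q$ of these queries produce collisions, it applies Rule~I when $q\le\frac54\alpha M$, and Rule~II otherwise.
The at most two remaining slots are queried separately.

\paragraph{An algorithm for general traffic.}

Algorithm \textsc{Screened-Triples} knows nothing about the adversary's type.
It sets $M=\lceil\sqrt T\,\rceil$ and divides the slots into $\lfloor T/(3M)\rfloor$ consecutive windows, followed by a \emph{tail} of fewer than $3M$ slots.
The windows are processed in order, and then the slots of the tail are queried separately.
Each message states the slot of its sender, if it has one, and the round in which its packet was injected.

A station occupying a front slot is \emph{heavy} if it received at least two packets during that front.
Heavy stations are detected in rounds that are needed anyway, much as \textsc{Queue-Backoff} detects new stations~\cite{AC}.
Divide each front into $M$ \emph{couples} of consecutive slots, and order the couples of all the windows chronologically.
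A round is \emph{solo} if it is scheduled for a transmission from the list, for a query of one slot, or as a \emph{filler}, in which no station is scheduled.
In each solo round, the heavy stations of the first unscreened couple, if there is such a couple, also transmit old packets.
This \emph{screens} the couple as follows.
\begin{itemize}
\item
If there is no collision, the couple has no heavy station or its only heavy station is heard.
The scheduled action is accomplished as well: if a heavy station is heard during a query, then the queried slot is empty.
\item
If there is a collision, the couple has a heavy station.
The next round is a \emph{follow-up}, in which only the heavy stations of the couple transmit.
Either the only one is heard, or a collision shows that both stations are heavy, and both join the list.
An interrupted query or list transmission is scheduled again.
\end{itemize}
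A couple with $j$ heavy stations causes at most $j$ collisions and at most $j$ follow-ups.

A window is processed in four steps.
\begin{enumerate}
\item
Continue until all its couples are screened and the list is empty, using fillers only when the list is empty.
Let $h$ be the number of its heavy stations.
Let $R$ be the number of packets injected during its front that have been heard so far.
\item
Form $M-\lceil h/2\rceil$ triples that avoid the slots of heavy stations, and query them.
Let $q$ be the number of collisions.
If $h$ is odd, query the remaining front slot.
Put the remaining $\lceil h/2\rceil$ back slots in the pool.
\item
Set $\Lambda=\frac{20}{19}M-R$.
Apply Rule~III if $q\le\frac35\Lambda$, and Rule~II otherwise.
\item
Split the pool into pairs and resolve them.
Query the slot left over, if there is one.
\end{enumerate}

In both algorithms, a phase ends when all the slots are disposed of and the list is empty.
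All the old packets have been heard by then, whatever the injection rate.

\section{Upper Bounds on Queues and Latency}
\label{sec:upper}

A packet is heard in the phase after the one in which it is injected.
So latency and queues are at most twice the maximum length of a phase.
We write $T'$ for the length of a phase that follows a phase of length~$T$.

\subsection{Few surplus packets}

\begin{theorem}
\label{thm:split}
Let $15\alpha+12\eta<8$.
Algorithm \textsc{Triples}$(\alpha)$ has latency and queues at most $144\beta/(8-15\alpha-12\eta)$ against the $1$-activating adversary of split type $(\alpha,\eta,\beta)$, on ad-hoc and perpetual channels with collision detection.
\end{theorem}

\begin{proof}
Under Rule~I, the window takes $M+3q\le M+\frac{15}{4}\alpha M$ queries.

Suppose Rule~II is applied.
The front has $L\le2\alpha M+\beta$ occupied slots, and the back has $L'\le\alpha M+\beta$ of them.
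Exactly $L+L'$ queries result in messages, and by~\eqref{eq:both} at most $M+L-q$ queries are void.
The number of queries is therefore at most
\[
M+2L+L'-q\le M+5\alpha M+3\beta-\tfrac54\alpha M=M+\tfrac{15}{4}\alpha M+3\beta .
\]

The number of transmissions from the list equals the number of old surplus packets, which is at most $\eta T+\beta$.
Put $\delta=(8-15\alpha-12\eta)/12$.
Adding the two possible remaining queries gives
\[
T'\le\Bigl(\frac13+\frac54\alpha+\eta\Bigr)T+4\beta+2\le(1-\delta)T+6\beta .
\]
By induction, no phase is longer than $6\beta/\delta$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:split} give an exact threshold.

\begin{corollary}
\label{cor:exact}
Consider the activation rates~$\alpha$ for which there is an $\eta>0$ such that some deterministic algorithm has bounded latency, on an ad-hoc channel with collision detection, against the $1$-activating adversary of split type $(\alpha,\eta,\beta)$ for each~$\beta$.
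The supremum of these rates is~$\frac{8}{15}$.
\end{corollary}

\subsection{General leaky-bucket adversaries}

\begin{theorem}
\label{thm:upper}
Let $\rho<\frac{10}{19}$ and $\varepsilon=\frac{10}{19}-\rho$.
Algorithm \textsc{Screened-Triples} has latency and queues $\cO(\beta^2/\varepsilon^2)$ against the $1$-activating adversary of type $(\rho,\beta)$, on ad-hoc and perpetual channels with collision detection.
A variant for perpetual channels with $n$ stations has the same bounds, and in addition has latency $\cO\bigl((n+\beta)/(1-\rho)\bigr)$ for every rate $\rho<1$.
\end{theorem}

\begin{proof}
We first prove two estimates for one window.
Let $F\le2\rho M+\beta$ and $F'\le\rho M+\beta$ be the numbers of packets injected, into any stations, during its front and its back.
Let $L$ be the number of front slots occupied by stations that are not heavy.

A packet injected during the front belongs to a carried station, a station of an earlier window, or a station of this front.
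When step~1 ends, all these packets have been heard, except for exactly one in each of the $L$ stations.
So $F=L+R$, and consequently
\[
R\ge2h,\qquad h\le\rho M+\beta,\qquad L\le\Lambda+\beta .
\]

\medskip\noindent\emph{Void rounds and packets.}
Let $V$ be the number of queries in steps 2--4 that find no occupied slot or more than one.
Interrupted attempts are not counted in~$V$.
Let $m=M-\lceil h/2\rceil$.
Under Rule~II, \eqref{eq:both} gives $V\le m+(L-q)+h/4+\cO(1)$.
Since $q>\frac35\Lambda$,
\[
V+L\le M-\frac h4+2L-q+\cO(1)\le M-\frac h4+\frac75\Lambda+\cO(\beta).
\]
Under Rule~III, each query of a triple or of a front slot contributes at most~$1$ to $V+L$.
The queries of~$w$ made by the rule contribute nothing.
The pool has at most $\lceil h/2\rceil+L-q$ slots, by~\eqref{eq:both}, and each of its pairs contributes at most~$1$.
Since $q\le\frac35\Lambda$,
\[
V+L\le m+2q+\frac h4+\frac{L-q}{2}+\cO(1)\le M-\frac h4+\frac75\Lambda+\cO(\beta).
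\]
In both cases, substituting for $\Lambda$ and using $\frac34h\le\frac25R$ yields
\begin{equation}
\label{eq:late}
V+h+F+F'\le\frac{47}{19}M+\frac34h-\frac25R+\rho M+\cO(\beta)\le(3-\varepsilon)M+\cO(\beta).
\end{equation}

\medskip\noindent\emph{Rounds that are not solo.}
Let $K$ be the number of the window's queries of triples and pairs, plus the number of follow-ups for its couples.
Rule~II queries at most $F'$ pairs, as each of them needs an occupied back slot.
Rule~III adds at most $L/2$ slots to the pool.
So in either case at most $\rho M+h/4+\cO(\beta)$ pairs are queried.
There are $m$ triples and at most $h$ follow-ups.
Since $2+\frac34\cdot\frac{10}{19}<\frac{47}{19}$, we obtain
\begin{equation}
\label{eq:early}
M+K\le2M+\frac34h+\rho M+\cO(\beta)\le(3-\varepsilon)M+\cO(\beta).
\end{equation}

\medskip\noindent\emph{The length of a phase.}
Index the above quantities by windows.
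Suppose the last filler of the phase occurs in step~1 of window~$\ell$.
Each solo round up to and including this filler screens a different couple of the windows $1,\dots,\ell$.
So there are at most $\ell M$ such rounds.
The other rounds up to this point are counted by $K_1,\dots,K_{\ell-1}$, or are among the at most $M$ follow-ups for window~$\ell$.
This initial segment thus has at most
\[
\sum_{j<\ell}(M+K_j)+2M
\]
rounds.

At the last filler, the list is empty and the earlier windows are finished.
So every packet heard afterwards was injected during a window $j\ge\ell$ or during the tail.
Each later void round is a query or a screening collision of such a window, or a query of the tail.
The rest of the phase thus has at most
\[
\sum_{j\ge\ell}(V_j+h_j+F_j+F'_j)+\cO(M+\beta)
\]
rounds.
If the phase has no filler, this expression with $\ell=1$ bounds the whole phase.

There are at most $T/(3M)\le\sqrt T$ windows.
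By \eqref{eq:late} and~\eqref{eq:early}, there is an absolute constant $C\ge1$ such that
\begin{equation}
\label{eq:phase}
T'\le\Bigl(1-\frac\varepsilon3\Bigr)T+C\beta\sqrt T .
\end{equation}
The right-hand side increases with~$T$.
By induction, no phase is longer than $(3C\beta/\varepsilon)^2$.

\medskip\noindent\emph{The variant.}
Whenever $T\ge3n$, let the stations transmit their old packets in the order of their names, as in \textsc{Round-Robin-Withholding}~\cite{CKR12}.
A station marks its last old packet, and a station without old packets takes one silent round.
Such a phase has $T'\le n+\rho T+\beta$.
For $\rho<\frac{10}{19}$ this implies~\eqref{eq:phase}, so the previous bounds stand.
Now let $\rho<1$ be arbitrary.
A phase with $T<3n$ spends $\cO(1)$ rounds per slot and per packet, so it has $T'=\cO(n+\beta)$.
By induction, all phases have length $\cO\bigl((n+\beta)/(1-\rho)\bigr)$.
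\end{proof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the following.

\begin{corollary}
For deterministic algorithms, channels with collision detection and $1$-activating leaky-bucket adversaries, each of the following numbers lies in $[\frac{10}{19},\frac{8}{15}]$:
\begin{enumerate}
\item[(a)] the supremum of the rates at which bounded latency is attainable on an ad-hoc channel for every burstiness;
\item[(b)] the same supremum for bounded queues;
\item[(c)] the supremum of the constants~$c$ attainable in the definition of strongly universal latency.
\end{enumerate}
For each fixed rate in $(\frac{8}{15},1)$ and each sufficiently large fixed burstiness, the optimal latency on a perpetual channel with $n$ stations is~$\Theta(n)$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

We located the critical injection rate of deterministic broadcasting on $1$-activating channels with collision detection in an interval of length $\frac{8}{15}-\frac{10}{19}=\frac{2}{285}$.
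Below this interval, latency can be made independent of the number of stations.
Above it, and for large enough burstiness, a linear dependence is unavoidable.

The exact value remains open.
By Theorem~\ref{thm:split}, an adversary that lowers the bound~$\frac{8}{15}$ cannot make do with an arbitrarily small rate of surplus packets, as ours does.
Closing the gap therefore requires understanding the cost of stations that hold several packets.
Our algorithms rely on full sensing and on control bits, and they do not address the conjecture of Aldawsari et al.~\cite{ACK} about algorithms without control bits.
It would also be interesting to know how the critical rate depends on burstiness when the latter is small.

\end{document}
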